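\documentclass[10pt,reqno]{article}
\usepackage{bm,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\nc}{\newcommand}
\renewcommand{\hat}{\widehat}
\renewcommand{\d}{\mathrm d}
\nc{\E}{\mathbb E}
\nc{\R}{\mathbb R}
\nc{\vbeta}{\bm\beta}
\nc{\vpsi}{\bm\psi}
\nc{\vxi}{\bm\xi}
\nc{\vSigma}{\bm\Sigma}
\nc{\vGamma}{\bm\Gamma}
\nc{\vDelta}{\bm\Delta}
\nc{\vA}{\bm A}
\nc{\vE}{\bm E}
\nc{\vH}{\bm H}
\nc{\vI}{\bm I}
\nc{\vR}{\bm R}
\nc{\vU}{\bm U}
\nc{\vV}{\bm V}
\nc{\vX}{\bm X}
\nc{\vZ}{\bm Z}
\nc{\va}{\bm a}
\nc{\vc}{\bm c}
\nc{\ve}{\bm e}
\nc{\vh}{\bm h}
\nc{\vu}{\bm u}
\nc{\vv}{\bm v}
\nc{\oPo}{\stackrel{\mathrm p}{\rightarrow}}
\nc{\oDo}{\stackrel{d}{\longrightarrow}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}

\begin{document}

\title{\Large\bf A Short Proof of Wild Bootstrap Consistency\\
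for Multiplicative Hazards Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dobler, Pauly and Scheike showed that two wild bootstrap schemes consistently
estimate the joint law of the Cox and Breslow estimators. We give a short
proof of their theorem under the original conditions. Through Skorokhod's
embedding, the conditional functional central limit theorem follows from a
weighted law of large numbers that is needed in any case. A single Taylor
expansion then yields the existence, the rate and the joint limit law of the
resampled estimators. No martingale central limit theorem, Lindeberg
condition or tightness criterion is used for the bootstrap. As a complement,
we show that the resampled score equation has exactly one solution with
probability tending to one, even if its weights can be negative.
\end{abstract}

\section{Introduction}

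Simultaneous confidence bands in the regression model of \citet{cox72} are
usually calibrated by the wild bootstrap, which attaches a random multiplier
to each observed event. The method goes back to \citet{lin93} and
\citet{lin94}, who used normal multipliers. For the model with intensities
\begin{equation}\label{eq:cox}
 \lambda_i(t)=Y_i(t)\lambda_0(t)\exp(\vX_i'(t)\vbeta_0),\qquad i=1,\dots,n,
\end{equation}
\citet{dps} allowed arbitrary i.i.d.\ multipliers with mean zero and variance
one. They studied two schemes. The first perturbs the linear expansion of the
estimators, and the second perturbs the score equations and solves them again.
Their main theorem says that both schemes are consistent, jointly for the
regression parameter and the cumulative baseline hazard.

Two routes to results of this kind are in use. One establishes
finite-dimensional convergence and then checks a tightness criterion; see
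\citet{beyersmann13} for competing risks. The other regards the resampled
process as a martingale in a second filtration, as \citet{bluhmki19} did for
the Nelson--Aalen estimator. \citet{dps} take the second route and repeat the
programme of \citet{ag82} conditionally on the data. They prove consistency by
Lenglart's inequality and a theorem on concave functions, then convergence of
the Jacobian, and then apply Rebolledo's central limit theorem.
\citet{dietrich23,dietrich25} extend this route to general counting process
statistics. They observe that the large jumps of a bootstrap martingale need
extra care, and develop a variant of Rebolledo's theorem for the purpose. The
framework of \citet{dietrich23} assumes i.i.d.\ individuals and four moments
of the multipliers, and it defines the resampled parameter by a linear
expansion.

\medskip
\noindent{\bf How much of this is needed?}
Once the data are fixed, the resampled score and the resampled Breslow
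estimator are two blocks of one weighted partial sum of i.i.d.\ variables,
with bounded weights. Our proof rests on two consequences.

First, each coordinate of the centred sum is a Brownian motion read at a random
clock, and the clock is again a weighted partial sum of i.i.d.\ variables.
Hence the law of large numbers that handles the resampled information matrices
also gives weak convergence of the process. Second, the weights have bounded
derivatives in $\vbeta$. So one expansion at the original estimator, with a
pathwise bound on the remainder, treats both blocks at once. It needs no
preliminary consistency proof and does not depend on the signs of the
multipliers.

The individual devices are classical. Deriving an invariance principle from an
embedding goes back to \citet{skorokhod65}; see
\citet[Section~37]{billingsley95}. Locating a root by the sign of the score on
a small sphere is in the tradition of \citet{cramer46} and \citet{as58}.
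Explicit remainder bounds were used to shorten the asymptotics of the Cox
estimator itself by \citet{hp93}. The covariance calculation is that of
\citet{ag82}, and we fix the data along subsequences as \citet{dps} do. Our
contribution is the reduction of the bootstrap theorem to these devices.

Section~\ref{sec:model} recalls the model and the limit law of the original
estimators. Section~\ref{sec:wb} describes the two schemes and states the
results, and Section~\ref{sec:disc} compares the proofs. The Appendix contains
the complete arguments.

\section{Large sample behaviour of the Cox and Breslow estimators}
\label{sec:model}

Let $(N_1,\dots,N_n)$ be a multivariate counting process on $[0,\tau]$ with
intensities \eqref{eq:cox} and martingales
$M_i=N_i-\int_0^\cdot\lambda_i(u)\,\d u$. The at-risk indicators $Y_i$ and the
covariates $\vX_i\in\R^p$ are predictable, $|\vX_i(t)|\le K$ for a constant
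$K$, and $\Lambda_0(t)=\int_0^t\lambda_0(u)\,\d u$ is finite at $\tau$. This
covers independent right-censoring and left-truncation. The individuals need
not be i.i.d. We write $|\cdot|$ for the Euclidean or operator norm,
$\|f\|=\sup_{t\le\tau}|f(t)|$, and $D$ for the Jacobian in $\vbeta$. With
$\bm y^{\otimes k}$ equal to $1$, $\bm y$, $\bm y\bm y'$ for $k=0,1,2$, put
\[
 S_k(t,\vbeta)=\sum_{i=1}^nY_i(t)\vX_i^{\otimes k}(t)e^{\vX_i'(t)\vbeta},
 \qquad \vE=\frac{S_1}{S_0},\qquad \vV=\frac{S_2}{S_0}-\vE^{\otimes2}=D\vE .
\]
The following is the assumption of \citet{dps}.

\begin{cond}\label{cond}
For some neighbourhood $\mathcal B$ of $\vbeta_0$ there are functions
$s_0,s_1,s_2$ on $[0,\tau]\times\mathcal B$ with the following properties,
where $\ve=s_1/s_0$ and $\vv=s_2/s_0-\ve^{\otimes2}$.
\begin{itemize}
\item[(a)] $S_k/n\oPo s_k$ uniformly on $[0,\tau]\times\mathcal B$, for
 $k=0,1,2$.
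\item[(b)] Each $s_k$ is bounded, and is continuous in $\vbeta$ uniformly in $t$.
\item[(c)] $\inf_t s_0(t,\vbeta_0)>0$.
\item[(d)] $s_1$ and $s_2$ are the gradient and the Hessian of $s_0$ in $\vbeta$.
\item[(e)] With $\vSigma_t=\int_0^t(\vv s_0)(u,\vbeta_0)\,\d\Lambda_0(u)$, the
 matrix $\vSigma=\vSigma_\tau$ is positive definite.
\end{itemize}
\end{cond}

Let $T_1<\dots<T_m$ be the event times in $[0,\tau]$, and let $i_j$ be the
individual with an event at $T_j$. Define vectors in $\R^{p+1}$ by
\[
 \vpsi_i(t,\vbeta)=\begin{pmatrix}\vX_i(t)-\vE(t,\vbeta)\\ n/S_0(t,\vbeta)\end{pmatrix},
 \qquad \va_j(\vbeta)=\vpsi_{i_j}(T_j,\vbeta).
\]
The partial likelihood score and the Breslow estimator are the two blocks of
\begin{equation}\label{eq:stack}
 \begin{pmatrix}\vU_t(\vbeta)/n\\ \hat\Lambda_0(t,\vbeta)\end{pmatrix}
 =\frac1n\sum_{T_j\le t}\va_j(\vbeta).
\end{equation}
The Cox estimator $\hat\vbeta$ solves $\vU_\tau(\vbeta)=0$, and
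$\hat\Lambda_0=\hat\Lambda_0(\cdot,\hat\vbeta)$.

Like \citet{dps}, we take the limit law of these original estimators from
\citet{ag82}; see \citet[Theorems~VII.2.1--VII.2.3]{abgk93}. Put
\[
 \vH(t)=\int_0^t\ve(u,\vbeta_0)\,\d\Lambda_0(u),\qquad
 \omega^2(t)=\int_0^t\frac{\d\Lambda_0(u)}{s_0(u,\vbeta_0)} .
\]
Under Condition~\ref{cond}, $\hat\vbeta$ exists with probability tending to
one, and in $\R^p\times D[0,\tau]$
\begin{equation}\label{eq:ag}
 \sqrt n\,(\hat\vbeta-\vbeta_0,\ \hat\Lambda_0-\Lambda_0)\oDo
 (\vSigma^{-1}\vxi,\ W-\vH'\vSigma^{-1}\vxi).
\end{equation}
Here $W$ is a continuous centred Gaussian process with covariance
$\omega^2(s\wedge t)$, and $\vxi\sim\mathcal N(0,\vSigma)$ is independent of $W$.

\section{Wild bootstrap schemes and main theorem}\label{sec:wb}

Let $G_1,G_2,\dots$ be i.i.d.\ with mean zero and variance one, independent of
the data. We attach $G_j$ to the $j$th event. \citet{dps} index the multipliers
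by individuals. In their survival model an individual has at most one event,
so the two labellings give the same conditional laws. Recurrent events are
discussed in Section~\ref{sec:rec}. Both schemes are driven by
\begin{equation}\label{eq:Z}
 \vZ_n(t)=\frac1{\sqrt n}\sum_{T_j\le t}G_j\,\va_j(\hat\vbeta).
\end{equation}
We write $\vxi_n$ for the first $p$ coordinates of $\vZ_n(\tau)$, and $W_n$ for
the last coordinate of the process $\vZ_n$.

\subsection{Resampling the linear expansion}

Put $\vI^*=\sum_jG_j^2\{\vX_{i_j}(T_j)-\vE(T_j,\hat\vbeta)\}^{\otimes2}$ and
$\hat\vH(t)=\int_0^t\vE(u,\hat\vbeta)\,\d\hat\Lambda_0(u)$. The first scheme
defines $\hat\vbeta^*$ and $\hat\Lambda_0^*$ by
\begin{equation}\label{eq:direct}
 \sqrt n(\hat\vbeta^*-\hat\vbeta)=(\vI^*/n)^{-1}\vxi_n,\qquad
 \sqrt n(\hat\Lambda_0^*-\hat\Lambda_0)
 =W_n-\hat\vH'\sqrt n(\hat\vbeta^*-\hat\vbeta).
\end{equation}

\subsection{Resampling the score equations}

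The second scheme inserts the factors $1+G_j$ into \eqref{eq:stack} and solves
again:
\begin{equation}\label{eq:score}
 \begin{pmatrix}\vU^*_t(\vbeta)/n\\ \hat\Lambda^*_0(t,\vbeta)\end{pmatrix}
 =\frac1n\sum_{T_j\le t}(1+G_j)\,\va_j(\vbeta),\qquad
 \vU_\tau^*(\hat\vbeta^*)=0,\qquad
 \hat\Lambda_0^*=\hat\Lambda_0^*(\cdot,\hat\vbeta^*).
\end{equation}
Note that $\vU_\tau^*$ is the gradient of
\[
 \ell^*(\vbeta)=\sum_j(1+G_j)\{\vX_{i_j}'(T_j)\vbeta-\log S_0(T_j,\vbeta)\}.
\]
If there are several solutions, we take the one closest to $\hat\vbeta$, with
ties broken lexicographically. Proposition~\ref{prop} shows that this
convention is immaterial. In either scheme, an undefined estimator is set to zero.

\subsection{Consistency}

The proof uses two lemmas. The first concerns only the multipliers.

\begin{lemma}\label{lem:mult}
For each $n$, let $T_1<\dots<T_m$ in $[0,\tau]$ and $\va_1,\dots,\va_m\in\R^q$
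be nonrandom, with $m=O(n)$ and $\max_j|\va_j|=O(1)$.
\begin{enumerate}
\item If $\eta_1,\eta_2,\dots$ are i.i.d.\ with a fixed integrable law, then
 $\big\|n^{-1}\sum_{T_j\le\cdot}(\eta_j-\E\eta_j)\va_j\big\|\oPo0$.
\item If $n^{-1}\sum_{T_j\le\cdot}\va_j^{\otimes2}$ converges uniformly to a
 continuous function $\vGamma$, then $n^{-1/2}\sum_{T_j\le\cdot}G_j\va_j$
 converges in distribution in $D[0,\tau]^q$ to a continuous centred Gaussian
 process with covariance $\vGamma(s\wedge t)$.
\end{enumerate}
\end{lemma}

The second concerns only the data.

\begin{lemma}\label{lem:data}
Assume Condition~\ref{cond}. There is a constant $C$ such that, with
probability tending to one, $m\le Cn$ and all $\va_j(\vbeta)$ and their first
two derivatives are bounded by $C$ for $|\vbeta-\hat\vbeta|\le1$. Moreover,
uniformly in $t$,
\begin{align*}
 \vGamma_n(t)&:=\frac1n\sum_{T_j\le t}\va_j(\hat\vbeta)^{\otimes2}
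 \ \oPo\ \vGamma(t):=\begin{pmatrix}\vSigma_t&0\\0&\omega^2(t)\end{pmatrix},\\
 \vA_n(t)&:=-\frac1n\sum_{T_j\le t}D\va_j(\hat\vbeta)
 \ \oPo\ \vA(t):=\begin{pmatrix}\vSigma_t\\ \vH'(t)\end{pmatrix}.
\end{align*}
\end{lemma}

Let $d$ be any metric for weak convergence of laws on $\R^p\times D[0,\tau]$.

\begin{thm}[{\citealp[Theorem~1]{dps}}]\label{thm}
Assume Condition~\ref{cond}. For each of the schemes \eqref{eq:direct} and
\eqref{eq:score},
\[
 d\Big(\mathcal L\big(\sqrt n(\hat\vbeta^*-\hat\vbeta,\
 \hat\Lambda_0^*-\hat\Lambda_0)\mid\mathrm{data}\big),\
 \mathcal L\big(\sqrt n(\hat\vbeta-\vbeta_0,\ \hat\Lambda_0-\Lambda_0)\big)\Big)
 \oPo0 .
\]
\end{thm}

\subsection{Negative weights and recurrent events}\label{sec:rec}

The consistency proof of \citet{dps} uses concavity of $\ell^*$. This is
guaranteed if $G_j\ge-1$, but it can fail otherwise, for example with normal
multipliers. Our proof of Theorem~\ref{thm} does not use it. Without concavity
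one might still fear further solutions far from $\hat\vbeta$. The following
complement excludes them.

\begin{prop}\label{prop}
Under Condition~\ref{cond}, the probability that $\vU^*_\tau$ has exactly one
zero in $\R^p$ tends to one. Hence Theorem~\ref{thm} holds for every measurable
choice of a solution in \eqref{eq:score}.
\end{prop}

We never use that the individuals $i_j$ are distinct. The results therefore
also hold for recurrent events with a fresh multiplier for each event, which is
the prescription of \citet{bluhmki19} and of \citet[Section~3.4]{dps}. One
multiplier per individual would not be valid in that setting. For example, take
$Y_i\equiv1$, $\lambda_0\equiv1$, $\beta_0=0$ and independent symmetric signs
as covariates. Then $\vH=0$, and $W_n(t)$ would equal
$n^{-1/2}\sum_iG_iN_i(t)+o_p(1)$ with unit Poisson processes $N_i$. Its limit
has variance $t+t^2$, whereas $\omega^2(t)=t$.

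\section{Discussion}\label{sec:disc}

In the proof of \citet{dps}, the resampled likelihood, its Jacobian, the score
and the Breslow process each receive their own martingale analysis. Here the
likelihood needs no limit theorem, and the other three are covered by the law
of large numbers in Lemma~\ref{lem:mult}. We apply it to $G_j$ for the Jacobian,
to $G_j^2$ for $\vI^*$, and to the embedding times for weak convergence. The
embedding times have mean $\E G_j^2=1$. This is why two moments suffice, and
why the question of large jumps treated by \citet{dietrich25} does not arise.
Counting process martingales enter only once, through a variance bound in
Lemma~\ref{lem:data}.

The argument uses the boundedness of the covariates, which \citet{dps} also
assume. It does not cover the variant in which the multipliers act on estimated
martingale residuals, because the resampled process then lacks independent
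increments. That variant is not part of their theorem either.

\appendix
\section*{Appendix}
\section{Proofs}

Besides \eqref{eq:ag} and basic facts on weak convergence, we use two textbook
results. \emph{Doob's inequality} states that $\E\|M\|^2\le4\,\E M(\tau)^2$ for
a square-integrable c\`adl\`ag martingale $M$. \emph{Skorokhod's embedding}
\citep[Theorem~37.6]{billingsley95} states that, if $G$ has mean zero and
variance one, then a standard Brownian motion $B$ has a stopping time $\eta$
with $B(\eta)\sim G$ and $\E\eta=1$.

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
\textbf{Part 1.} We may take $q=1$ and $|a_j|\le C$. Split $\eta_j$ into
$\eta_j1\{|\eta_j|\le n^{1/4}\}$ and the rest, and centre both parts. Apply
Doob's inequality to the first part and the triangle inequality to the second.
The expected supremum is then at most
\[
 2Cn^{1/4}\,\frac{\sqrt m}{n}
 +2C\,\frac mn\,\E\big[|\eta_1|1\{|\eta_1|>n^{1/4}\}\big]\longrightarrow0 .
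\]

\noindent\textbf{Part 2.} First let $q=1$, and discard the terms with $a_j=0$.
Take a standard Brownian motion $B$ and put $\sigma_0=0$. Recursively, let
$\eta_j$ be the embedding time of the law of $G_1$ in
\[
 B_j(s)=\frac{\sqrt n}{a_j}\big\{B(\sigma_{j-1}+sa_j^2/n)-B(\sigma_{j-1})\big\},
 \qquad\text{and put}\quad \sigma_j=\sigma_{j-1}+\eta_ja_j^2/n .
\]
By scaling and the strong Markov property, each $B_j$ is a standard Brownian
motion and the pairs $(\eta_j,B_j(\eta_j))$ are i.i.d. Hence, as processes in $t$,
\[
 \frac1{\sqrt n}\sum_{T_j\le t}G_ja_j\ \stackrel{d}{=}\
 \frac1{\sqrt n}\sum_{T_j\le t}B_j(\eta_j)a_j
 \ =\ B\Big(\frac1n\sum_{T_j\le t}\eta_ja_j^2\Big).
\]
By Part~1, the argument of $B$ tends to $\Gamma(t)$ uniformly in probability.
Since $B$ is uniformly continuous on bounded intervals, the right-hand side
tends to $B\circ\Gamma$ uniformly in probability. This settles $q=1$.

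For general $q$, call the process $\vZ_n$. Each coordinate converges to a
continuous process by the scalar case. So $(\vZ_n)$ is tight and all its limit
points have continuous paths. To identify them, fix finitely many times $t_k$
and vectors $\vc_k$, and use the scalar case with the weights
$b_j=\sum_k\vc_k'\va_j1\{T_j\le t_k\}$. It applies because
$n^{-1}\sum_{T_j\le t}b_j^2\to\sum_{k,l}\vc_k'\vGamma(t\wedge t_k\wedge t_l)\vc_l$
uniformly. At $t=\tau$ it gives
\[
 \sum_k\vc_k'\vZ_n(t_k)\oDo
 \mathcal N\Big(0,\ \sum_{k,l}\vc_k'\vGamma(t_k\wedge t_l)\vc_l\Big),
\]
and the Cram\'er--Wold device completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Put $c=\frac12\inf_ts_0(t,\vbeta_0)$ and $J(t)=1\{S_0(t,\vbeta_0)\ge cn\}$.
With probability tending to one, $J\equiv1$ and $|\hat\vbeta-\vbeta_0|\le1$.
Let $|\vbeta-\vbeta_0|\le2$. As $|\vX_i|\le K$, the function $S_0/n$ and its
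first three derivatives in $\vbeta$ are bounded by a constant, and
$S_0/n\ge ce^{-2K}$ wherever $J=1$. Since $S_1$ is the gradient of $S_0$, the
quotient rule bounds $J\vpsi_i$ and its first two derivatives by a constant.
This gives the bounds on $\va_j$.

Let $f_i$ be the constant $1$, or a fixed entry of $J\vpsi_i^{\otimes2}$ or of
$JD\vpsi_i$ at $\vbeta_0$. It is predictable and bounded, so Doob's inequality gives
\[
 \E\Big\|\frac1n\sum_i\int_0^\cdot f_i\,\d M_i\Big\|^2
 \le\frac4{n^2}\sum_i\E\int_0^\tau f_i^2\lambda_i\,\d t=O(1/n).
\]
Thus in $n^{-1}\sum_i\int_0^tf_i\,\d N_i$ we may replace $\d N_i$ by
$Y_ie^{\vX_i'\vbeta_0}\d\Lambda_0$, with a uniform error $o_p(1)$. For $f_i=1$
this shows $m/n\oPo\int_0^\tau s_0(u,\vbeta_0)\,\d\Lambda_0(u)<\infty$. For the
other choices, the definitions of $\vE$ and $\vV$ give, at $\vbeta_0$,
\[
 \frac1n\sum_iY_ie^{\vX_i'\vbeta_0}\vpsi_i^{\otimes2}
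 =\begin{pmatrix}\vV S_0/n&0\\0&n/S_0\end{pmatrix},\qquad
 -\frac1n\sum_iY_ie^{\vX_i'\vbeta_0}D\vpsi_i
 =\begin{pmatrix}\vV S_0/n\\ \vE'\end{pmatrix}.
\]
By Condition~\ref{cond}(a)--(c), the integrals of these matrices against
$\d\Lambda_0$ tend to $\vGamma$ and $\vA$ uniformly in probability. This proves
both limits with $\vbeta_0$ in place of $\hat\vbeta$. By the derivative bounds,
passing to $\hat\vbeta$ costs $O_p(|\hat\vbeta-\vbeta_0|)=o_p(1)$, uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\textbf{Fixing the data.}
By the triangle inequality, it suffices to show that the conditional law tends
in probability to the limit law in \eqref{eq:ag}. Every subsequence has a
further subsequence along which, almost surely, $\hat\vbeta\to\vbeta_0$, the
limits in Lemma~\ref{lem:data} hold, and eventually its bounds hold and
$\vU_\tau(\hat\vbeta)=0$. It is enough to prove weak convergence for each such
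sequence of data, so we fix one. From now on only the $G_j$ are random.

Lemma~\ref{lem:mult}.2 applies to \eqref{eq:Z}. Since $\vGamma$ is block
diagonal, it gives $(\vxi_n,W_n)\oDo(\vxi,W)$, with $\vxi$ and $W$ independent
as in \eqref{eq:ag}. As $\vH$ is continuous, the continuous mapping theorem and
Slutsky's lemma reduce the claim to
\begin{equation}\label{eq:goal}
 \sqrt n(\hat\vbeta^*-\hat\vbeta)=\vSigma^{-1}\vxi_n+o_p(1),\qquad
 \big\|\sqrt n(\hat\Lambda_0^*-\hat\Lambda_0)-W_n+\vH'\vSigma^{-1}\vxi_n\big\|
 =o_p(1).
\end{equation}

\noindent\textbf{The scheme \eqref{eq:direct}.}
By Lemma~\ref{lem:mult}.1 with $\eta_j=G_j^2$, the matrix $\vI^*/n$ differs by
$o_p(1)$ from the upper left block of $\vGamma_n(\tau)$, which tends to
$\vSigma$. Also $\hat\vH'$ is the last row of $\vA_n$, so
$\|\hat\vH-\vH\|\to0$. This gives \eqref{eq:goal}.

\medskip
\noindent\textbf{The scheme \eqref{eq:score}.}
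Expand each $\va_j$ at $\hat\vbeta$. For $|\vh|\le1$ we obtain
\begin{equation}\label{eq:taylor}
 \begin{pmatrix}\vU_t^*(\hat\vbeta+\vh)/n\\ \hat\Lambda_0^*(t,\hat\vbeta+\vh)\end{pmatrix}
 =\begin{pmatrix}\vU_t(\hat\vbeta)/n\\ \hat\Lambda_0(t)\end{pmatrix}
 +\frac{\vZ_n(t)}{\sqrt n}-\vA(t)\vh+\vR(t,\vh),
\end{equation}
where
\[
 \|\vR(\cdot,\vh)\|\le
 \Big(\|\vA_n-\vA\|+\Big\|\frac1n\sum_{T_j\le\cdot}G_jD\va_j(\hat\vbeta)\Big\|
 +\frac{C|\vh|}n\sum_j|1+G_j|\Big)\,|\vh| .
\]
The second term in the bracket is $o_p(1)$ by Lemma~\ref{lem:mult}.1, and
$n^{-1}\sum_j|1+G_j|$ has bounded mean. So the bracket is $o_p(1)$ uniformly on
the ball $|\vh|\le n^{-1/4}$. Uniformly on this ball, the upper block of
\eqref{eq:taylor} at $t=\tau$ reads
\begin{equation}\label{eq:upper}
 \vU_\tau^*(\hat\vbeta+\vh)/n=n^{-1/2}\vxi_n-\vSigma\vh+o_p(1)|\vh| .
\end{equation}
On the boundary of the ball we have $n^{-1/2}|\vxi_n|=o_p(1)|\vh|$, and therefore
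\[
 \vh'\vU_\tau^*(\hat\vbeta+\vh)/n=-\vh'\vSigma\vh+o_p(1)|\vh|^2 .
\]
With probability tending to one, this is negative on the whole boundary. The
maximum of $\ell^*(\hat\vbeta+\vh)$ over the ball is then attained in the
interior, at a zero of $\vU^*_\tau$. Hence $\hat\vbeta^*$ exists and
$\vh^*=\hat\vbeta^*-\hat\vbeta$ lies in the ball.

At $\vh^*$, equation \eqref{eq:upper} becomes
$\vSigma\sqrt n\,\vh^*=\vxi_n+o_p(1)|\sqrt n\,\vh^*|$. This gives first
$\sqrt n\,\vh^*=O_p(1)$ and then the first half of \eqref{eq:goal}. The last
row of \eqref{eq:taylor} at $\vh^*$, multiplied by $\sqrt n$, gives the second half.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix the data as in the preceding proof, where existence was shown. It suffices
to prove uniqueness with probability tending to one for these data.

\medskip
\noindent\textbf{Near $\hat\vbeta$.}
Let $2\kappa$ be the smallest eigenvalue of $\vSigma$. For $|\vh|\le1$, the
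matrix $-D\vU_\tau^*(\hat\vbeta+\vh)/n$ differs from $\vSigma$ by at most the
bracket in the bound for $\vR$. By Lemma~\ref{lem:mult}.1 and $\E|1+G_j|\le2$,
that bracket is at most $o_p(1)+2C^2|\vh|$. The same bound holds for
$\vU_\tau$, on setting $G_j=0$. So there is a fixed $r>0$ such that, with
probability tending to one, all eigenvalues of $-D\vU^*_\tau/n$ and of
$-D\vU_\tau/n$ are at least $\kappa$ for $|\vh|\le r$. In particular,
$\vU^*_\tau$ has at most one zero in this ball.

\medskip
\noindent\textbf{Away from $\hat\vbeta$.}
Let $|\vu|=1$. The function $\rho\mapsto\vu'\vU_\tau(\hat\vbeta+\rho\vu)/n$
vanishes at $0$, and it is nonincreasing because $\vV$ is positive
semidefinite. So it is at most $-\kappa r$ for all $\rho\ge r$. Zeros of
$\vU_\tau^*$ outside the ball are therefore excluded once we show that
\begin{equation}\label{eq:far}
 \sup_{\rho\ge0,\,|\vu|=1}|\vu'\vDelta(\rho\vu)|\oPo0,
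\end{equation}
where
\[
 \vDelta(\vh)=\frac1n(\vU^*_\tau-\vU_\tau)(\hat\vbeta+\vh)
 =\frac1n\sum_jG_j\{\vX_{i_j}(T_j)-\vE(T_j,\hat\vbeta+\vh)\}.
\]
For every $\vbeta$, $\vE$ and $\vV$ are the mean and covariance of a law on the
ball of radius $K$. Hence $\E|\vDelta(\vh)|^2\le4K^2C/n$, and $\vDelta$ has
Lipschitz constant $K^2\bar G$, where $\bar G=n^{-1}\sum_j|G_j|=O_p(1)$. Put
$L=\log n$ and cover $\{|\vh|\le L^2\}$ by $O(L^{3p})$ balls of radius $1/L$.
Chebyshev's inequality at their centres and a union bound prove \eqref{eq:far}
for $\rho\le L^2$.

For larger $\rho$, let $x_j$ be the maximum of $\vu'\vX_i(T_j)$ over the
individuals at risk at $T_j$. The convex function
$\varphi(\rho)=\log S_0(T_j,\hat\vbeta+\rho\vu)$ has derivative
$\vu'\vE(T_j,\hat\vbeta+\rho\vu)$. It satisfies
$\varphi(\rho)\ge\rho x_j-K|\hat\vbeta|$ and $\varphi(0)\le L+K|\hat\vbeta|$. Thus
\[
 x_j\ \ge\ \vu'\vE(T_j,\hat\vbeta+\rho\vu)\ \ge\
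 \frac{\varphi(\rho)-\varphi(0)}\rho\ \ge\ x_j-\frac{L+2K|\hat\vbeta|}\rho .
\]
Consequently $|\vu'\vDelta(\rho\vu)-\vu'\vDelta(L^2\vu)|\le\bar G\cdot O(1/L)$,
uniformly in $\rho\ge L^2$ and $\vu$. This proves \eqref{eq:far}.
\end{proof}

\end{document}
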